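# Square-Root Acceleration of the Jacobi Method by Complex Diagonal Extrapolation for a Class of M-Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether extrapolation with a fixed diagonal matrix Ω can improve the order of convergence of the Jacobi method. For a class of sparse symmetric diagonally dominant M-matrices, defined by a decomposition into cells, we construct a complex Ω that halves the energy norm of the error in $O(\sqrt\kappa)$ iterations, where κ is the condition number. The powers of the iteration matrix stay uniformly bounded. For nearest-neighbor difference schemes with periodic coefficients on a torus of dimension $d\ge2$, such acceleration is possible if and only if the diagonal of the lattice Green function (renormalized when $d=2$) is not constant. It is therefore impossible on the uniform periodic grid. It is possible, also with Dirichlet conditions, when every third mesh width in one direction is changed by a fixed factor. For independent, identically distributed, nonconstant, uniformly elliptic coefficients it holds almost surely on large cubes, up to powers of a logarithm. The constants are large, and no practical advantage is claimed.

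## 1. INTRODUCTION

In [1] Wang replaced the scalar parameter in the extrapolation principle of Hadjidimos and Yeyios [2] by a diagonal matrix Ω. Let $T=I-D_A^{-1}A$ be the Jacobi matrix of $Ax=b$, where $D_A=\operatorname{diag}A$. Its extrapolation is the generalized Jacobi (GJ) method of [3], with iteration matrix

$$T_\Omega=I-\Omega+\Omega T=I-W^{-1}A,\qquad W=\Omega^{-1}D_A .$$

For H-matrices, [1] gives large sets of positive Ω that preserve convergence. The purpose of extrapolation, however, is speed. Can $n$ parameters change the *order* of the number of iterations?

For elliptic difference schemes the Jacobi method needs on the order of $\kappa\asymp h^{-2}$ iterations. The classical ways of reaching $\sqrt\kappa$ use sequential updates [4], or several iterates or parameters that vary from step to step [5]. Real diagonal matrices cannot do it; see Theorem 4.1 and the related results in [6–8]. For complex Ω, Friedland [9], continuing work of Fisher and Fuller [10], proved a theorem which shows that $T_\Omega$ can be made nilpotent if all principal minors of $A$ are nonzero. This guarantees nothing before step $n\asymp h^{-d}$, and so gives no improvement when $d\ge2$. It also shows that the question must be posed for the norms of $T_\Omega^k$, not for the spectral radius.

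In Section 2 we construct, for a class of M-matrices that we call admissible, a complex Ω with

$$\|T_\Omega^k\|_A\le C\exp\bigl(-k/(C\sqrt\kappa)\bigr)\qquad(k\ge0).\tag{1.1}$$

Here $C$ depends only on the admissibility constant. To our knowledge this is the first bound of Chebyshev order for a stationary one-step point Jacobi method on elliptic problems in two or more dimensions.

In Section 3 we attach an *imbalance* to each edge of a uniformly elliptic scheme on $\mathbb Z^d$, $d\ge2$. We prove (1.1) when edges with imbalance bounded away from zero occur in every cube of some fixed size. This covers the Poisson equation on a slightly nonuniform grid. Independent random coefficients are covered up to logarithms.

In Section 4 we prove that, for periodic coefficients and periodic boundary conditions, nonzero imbalance is also necessary. We do not prove necessity for Dirichlet conditions.

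Informally, the GJ method is an explicit scheme for a heat equation with heat capacity $W$. We make the mean capacity nearly zero, so that smooth errors travel as damped waves. This requires negative capacities, and each of them is stabilized by a neighboring positive one.

Several ideas used here have precedents. Densities of mean zero are known to lead to quadratic spectral problems [11]. Pairs with balanced gain and loss are familiar as PT-symmetric dimers [12]. Skew-symmetric terms are known to accelerate diffusions [13]. Pointwise relaxation factors also occur in integral-equation iterations [14, 15], where each step applies a nonlocal Green operator.

NOTATION. The matrix $A$ is real, symmetric and positive definite, and is indexed by a set $X$ of $n$ vertices. Its off-diagonal entries are $-c_{xy}\le0$ and its row sums are $q_x\ge0$. Vertices $x,y$ are adjacent if $c_{xy}>0$. We put $\mu=\lambda_{\min}(A)$, $\langle u,v\rangle=u^*v$, and

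$$E(u)=\|u\|_A^2=\langle u,Au\rangle=\sum_{\text{edges }xy}c_{xy}|u_x-u_y|^2+\sum_xq_x|u_x|^2 .$$

The symbol $\|\cdot\|$ denotes the Euclidean norm, and matrix norms are the induced ones. We write $\delta_x$ for a coordinate vector and $\mathbf 1_Y$ for an indicator vector.

For $Y\subset X$, let $A_Y$ be the principal submatrix and $G^Y$ its inverse, extended by zero. Let $\partial Y$ be the set of vertices outside $Y$ that are adjacent to $Y$. When $Y$ is understood, put

$$g_z=G^Y_{zz},\qquad H_z(b)=\sum_{z'\in Y}G^Y_{zz'}c_{z'b}\qquad(z\in Y,\ b\in\partial Y).$$

Then $AG^Y\delta_z=\delta_z-\sum_bH_z(b)\delta_b$. By the maximum principle, $0\le G^Y_{z'z}\le g_z$.

A *network* is an assignment of conductances $c_{xy}\in[\Lambda^{-1},\Lambda]$ to the nearest-neighbor edges of $\mathbb Z^d$, where always $d\ge2$. Its operator is $(\mathcal Lu)_x=\sum_yc_{xy}(u_x-u_y)$. We write $B(x,r)=\{z:|z-x|_\infty\le r\}$.

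BASIC LEMMA (Harnack inequality [16]). *There are $C,\alpha>0$, depending only on $d$ and Λ, with the following property. If $r\ge1$, $u\ge0$ on $B(x,2r+1)$ and $\mathcal Lu=0$ on $B(x,2r)$, then*

$$\max_{B(x,r)}u\le C\min_{B(x,r)}u,$$

*and consequently $|u_y-u_x|\le Cr^{-\alpha}u_x$ for every neighbor $y$ of $x$.*

## 2. GENERALIZED EXTRAPOLATION WITH COMPLEX PARAMETERS

DEFINITION 2.1. Let $K\ge2$. Suppose that each vertex has at most $K$ neighbors, that $K^{-1}\le c_{xy}\le K$ on edges, and that $q\le K$. We call $A$ *$K$-admissible* if there are a partition $X=S\cup F$, a set $S_0\subset S$, and a family of connected components of $F$, called *cells*, with the following properties.

(i) Every cell $Y$ has $|Y|\le K$, $|\partial Y|\ge2$, and $q\le\mu$ on $Y$. It contains adjacent *marked* vertices $x,y$ such that

$$\gamma_b:=\frac{H_x(b)}{g_x}-\frac{H_y(b)}{g_y}\ge\frac1K\qquad\forall b\in\partial Y.\tag{2.1}$$

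(ii) The cells are matched in disjoint pairs $Y,Y'$ with $\partial Y\cap\partial Y'\ne\emptyset$, and $S=S_0\cup\bigcup_Y\partial Y$.

(iii) All entries of $\varphi:=G^F\mathbf 1_F$ are at most $K$.

(iv) Call $u$ *harmonic* if $Au=0$ on $F$, and put

$$Q(u)=\sum_Y\max_{b,b'\in\partial Y}|u_b-u_{b'}|^2+\sum_{b\in S_0}|u_b|^2 .$$

Then $Q(u)\le KE(u)$ for all $u$, and $E(u)\le K\bigl(Q(u)+\mu\|u\|^2\bigr)$ for harmonic $u$.

The essential condition is (2.1). On a grid, the others hold for a subdivision into boxes.

Let $A$ be $K$-admissible, and put

$$m=3K^2,\qquad t=13K^5,\qquad s=\sqrt\mu .$$

Then $\|A\|\le m$ and $\|G^F\|\le K$, and in each cell $1/m\le g_z\le K$. Until Theorem 2.1 we assume that

$$s\le 1/(4tK).\tag{2.2}$$

For a cell $Y$ define

$$\psi_Y=G^Y\Bigl(\frac{\delta_x}{g_x}-\frac{\delta_y}{g_y}\Bigr),\qquad \zeta_Y=G^Y\Bigl(\frac{\delta_x}{g_x}+\frac{\delta_y}{g_y}\Bigr).$$

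We have $|\psi_Y|\le1$ and $0\le\zeta_Y\le2$. Moreover,

$$-A\psi_Y=-\frac{\delta_x}{g_x}+\frac{\delta_y}{g_y}+\sum_{b\in\partial Y}\gamma_b\delta_b,\qquad |\mathbf 1^TA\psi_Y|=|q^T\psi_Y|\le K\mu.\tag{2.3}$$

Summing the entries gives $1/g_x-1/g_y\ge2/K-K\mu\ge1/K$. Hence

$$\sigma_Y:=t\Bigl(\frac1{g_x}-\frac1{g_y}\Bigr)-(m+s)\mathbf 1^T\zeta_Y\in[1,mt].$$

Two large parameters β and Γ will be fixed, in this order. For each matched pair put $\beta_Y=\beta/\sigma_Y$ and $\beta_{Y'}=-\beta/\sigma_{Y'}$. Let χ maximize $E$ among the harmonic vectors with values $\pm1$ on $S$. Define $W=\operatorname{diag}(w)$ by

$$w=A\Phi+t\mathbf 1_{S_0}+s\mathbf 1,\qquad \Phi=m\varphi-t\sum_Y\psi_Y+i\sum_Y\beta_Y\zeta_Y+i\Gamma\chi.\tag{2.4}$$

Write $W=V+iU$ with $V,U$ real. At the unmarked vertices of $F$ we have $w_z=m+s$. At the marked vertices of $Y$,

$$w_x=m+s+\frac{-t+i\beta_Y}{g_x},\qquad w_y=m+s+\frac{t+i\beta_Y}{g_y}.\tag{2.5}$$

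In particular, neither $V$ nor $W_F$ depends on Γ.

Constants may change from line to line. We use $C_1$ for those bounded by an absolute polynomial in $K$. We use $C_2$ when the polynomial also involves β, and $C_3$ when it also involves Γ.

LEMMA 2.1. *If $u$ is harmonic, then $\langle u,Vu\rangle\ge E(u)+\frac s2\|u\|^2$.*

*Proof.* Let $|u|^2$ denote the vector with entries $|u_z|^2$. For $z\in F$, harmonicity gives

$$(A|u|^2)_z=-\sum_{z'}c_{zz'}|u_z-u_{z'}|^2-q_z|u_z|^2 .$$

By (iii), $(A\varphi)^T|u|^2=\varphi^TA|u|^2\ge-2KE(u)$.

For a cell $Y$ we have $(A\psi_Y)^Tu=\psi_Y^TAu=0$. Expanding $|u_z-u_x|^2$ and using (2.3), we obtain

$$(-A\psi_Y)^T|u|^2=\frac{|u_y-u_x|^2}{g_y}+\sum_{b\in\partial Y}\gamma_b|u_b-u_x|^2+(q^T\psi_Y)|u_x|^2 .$$

By (2.1), this is at least $\frac1{2K}\max_{b,b'\in\partial Y}|u_b-u_{b'}|^2-K\mu|u_x|^2$. Summing and using (iv),

$$\langle u,Vu\rangle\ge\frac t{2K}Q(u)-2mKE(u)+(s-tK\mu)\|u\|^2\ge\Bigl(\frac t{2K^2}-2mK\Bigr)E(u)+(s-2tK\mu)\|u\|^2 .$$

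The choice of $t$ and (2.2) complete the proof. ∎

LEMMA 2.2. *There is $C_1$ such that, for $\beta\ge C_1$, we have $|w_z|\ge1$ on $F$, and $T_F=I-W_F^{-1}A_F$ satisfies*

$$\|T_F^k\|\le C_1(1-1/C_2)^k\qquad(k\ge0).$$

*Proof.* The first assertion follows from (2.5) and $|\beta_Y|\ge\beta/(mt)$.

The matrix $T_F$ is block diagonal over the components of $F$. On a component that is not a cell, its norm is at most $1-1/(K(m+1))$.

On a cell $Y$, consider the unit vectors $\xi=A_Y^{-1/2}\delta_x/\sqrt{g_x}$ and $\xi'=A_Y^{-1/2}\delta_y/\sqrt{g_y}$. Since $a_{yy}G^Y_{yx}\ge c_{xy}g_x$, we have $\vartheta:=\xi^T\xi'\ge1/C_1$. Put $P_\pm=\xi'\xi'^T\pm\xi\xi^T$. By (2.5),

$$Z:=A_Y^{-1/2}W_YA_Y^{-1/2}=Z_0+tP_-+i\beta_YP_+,$$

where $Z_0=(m+s)A_Y^{-1}$ satisfies $I\preceq Z_0\preceq C_1I$.

For $J=\xi\xi'^T-\xi'\xi^T$, direct multiplication gives $JP_+-P_+J=-2\vartheta P_-$. Take $\varepsilon=t/(2i\beta_Y\vartheta)$, so that $|\varepsilon|\le C_1/|\beta_Y|\le1$. In the expansion of $Z'=e^{\varepsilon J}Ze^{-\varepsilon J}$, the term $i\varepsilon\beta_Y(JP_+-P_+J)$ cancels $tP_-$. Therefore

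$$\|Z'-Z_0-i\beta_YP_+\|\le C_1\bigl(|\varepsilon|+|\varepsilon|^2|\beta_Y|\bigr)\le C_1/|\beta_Y|\le\tfrac14$$

when $\beta\ge C_1$. The Hermitian part of $Z'$ is then at least $\frac34I$. For $z=Z'^{-1}v$ it follows that

$$\|v-z\|^2=\|v\|^2-2\operatorname{Re}\langle z,Z'z\rangle+\|z\|^2\le\Bigl(1-\frac1{2\|Z'\|^2}\Bigr)\|v\|^2 .$$

Finally, $\|Z'\|\le C_2$, and the block of $T_F$ on $Y$ is similar to $I-Z'^{-1}$ through a matrix of condition number at most $C_1$. ∎

Fix such a β, equal to an absolute power of $K$.

LEMMA 2.3. *There is $C_2$ such that, for $\Gamma\ge C_2$, the matrix $W$ is nonsingular and*

$$\|W^{-1}Au\|\le C_1\|u\|_A,\qquad \|(W^{-1}Au)_S\|\le C_1\Gamma^{-1}\|u\|_A\qquad\forall u.\tag{2.6}$$

*Moreover, every sequence with $u^{k+1}=(I-W^{-1}A)u^k$ satisfies*

$$\sum_{k\le N}\|u^k\|^2\le C_2\Bigl(\|u^0\|^2+\sum_{k\le N}\|u^k_S\|^2\Bigr),\qquad \|u^N\|^2\le C_2\Bigl(\|u^0\|^2+\max_{k\le N}\|u_S^k\|^2\Bigr).\tag{2.7}$$

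*Proof.* For $b\in S$ let $v$ be the harmonic vector equal to $\delta_b$ on $S$. Maximality gives $E(\chi-2\chi_bv)\le E(\chi)$, that is, $\chi_b(A\chi)_b\ge E(v)$. By (i), (ii) and (iv), $E(v)\ge Q(v)/K\ge1/K$. Thus

$$|w_b|\ge\Gamma/K-C_2\ge\Gamma/(2K)\ge1 .$$

Since $\|Au\|\le\sqrt m\,\|u\|_A$, (2.6) follows.

Next, $u_F^{k+1}=T_Fu_F^k-W_F^{-1}A_{FS}u_S^k$, and $\sum_k\|T_F^k\|\le C_2$ by Lemma 2.2. Solving this recursion and applying Young's convolution inequality gives (2.7). ∎

DEFINITION 2.2. A matrix $M$ is *of divergence type with constant $C$* if $M=M_1+M_2$, where for all $u,v$

$$|\langle u,M_1v\rangle|\le C\|u\|_A\|v\|,\qquad|\langle u,M_2v\rangle|\le C\|u\|\,\|v\|_A .$$

LEMMA 2.4. *Let $M$ be such a matrix, let $u^0,\dots,u^N$ be arbitrary vectors, and put $\dot u^k=u^k-u^{k+1}$. Then*

$$\Bigl|\sum_{k<N}\langle u^k,M\dot u^k\rangle\Bigr|\le2C\Bigl(\sum_{k\le N}E(u^k)\Bigr)^{1/2}\Bigl(\sum_{k<N}\|\dot u^k\|^2\Bigr)^{1/2}+C\|u^0\|\,\|u^0\|_A+C\|u^N\|\,\|u^N\|_A .$$

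*Proof.* Estimate the terms with $M_1$ directly. For the others use

$$\langle u^k,M_2\dot u^k\rangle=\langle u^k,M_2u^k\rangle-\langle u^{k+1},M_2u^{k+1}\rangle-\langle\dot u^k,M_2u^{k+1}\rangle .$$

Then sum over $k$ and apply the Cauchy–Schwarz inequality. ∎

LEMMA 2.5. *The matrices $VG^FU$ and $W$ are of divergence type, with constants $C_2$ and $C_3$ respectively.*

*Proof.* The matrix $M=VG^FU$ vanishes outside the diagonal blocks of the cells. By (2.5), the entries of its block on $Y$ sum to

$$\beta_Y(\operatorname{Re}w)^T\zeta_Y=-\beta_Y\sigma_Y .$$

These sums cancel on each matched pair.

For each pair choose $o\in\partial Y\cap\partial Y'$. Let $(\Pi u)_z=u_o$ for $z\in Y\cup Y'$, and let $(\Pi u)_z=u_z$ outside the cells. The cancellation says that $\Pi^TM\Pi=0$. Joining $z\in Y$ to $o$ by a path through $Y$ shows that $\|(I-\Pi)u\|\le C_1\|u\|_A$, and hence $\|\Pi\|\le C_1$. The required decomposition is

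$$M=(I-\Pi)^TM+\Pi^TM(I-\Pi).$$

For $W$, orient the edges and write

$$\langle u,\operatorname{diag}(A\Phi)v\rangle=\sum_{xy}c_{xy}(\Phi_x-\Phi_y)\bigl[(\bar u_x-\bar u_y)v_x+\bar u_y(v_x-v_y)\bigr]+\sum_xq_x\Phi_x\bar u_xv_x .$$

Since $|\Phi|\le C_3$, this has the required form. The other two terms of $W$ go into $M_1$, because $\|u_{S_0}\|\le\sqrt K\|u\|_A$ and $s\|u\|\le\|u\|_A$. ∎

THEOREM 2.1. *There is an absolute constant $a$ such that every $K$-admissible matrix $A$ has a complex diagonal Ω with*

$$\|T_\Omega^k\|_A\le K^a\exp\bigl(-k\sqrt\mu/K^a\bigr)\qquad\forall k\ge0 .$$

*Proof.* If (2.2) fails, take $W=mI$, for which $\|T_\Omega\|_A=1-\mu/m$. Otherwise take $W$ from (2.4). In both cases $\Omega=D_AW^{-1}$.

Let $e^k=T_\Omega^ke^0$ and $E_0=E(e^0)$, and put

$$p^k=e^k-e^{k+1}=W^{-1}Ae^k,\qquad r^k=p^k-p^{k+1}=W^{-1}Ap^k .$$

Both sequences obey the same recursion as $e^k$.

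*Step 1: the energy lost in one iteration.* We omit the index $k$ on $p$ and $r$. Since $Ae^k=Wp$,

$$E(e^k)-E(e^{k+1})=2\langle p,Vp\rangle-E(p).$$

Put $v=G^FAp=G^FWr$ and $u=p-v$. Then $u$ is harmonic, $E(p)=E(u)+E(v)$, and $\|v\|\le C_2\|r\|$. Also

$$\langle p,Vp\rangle=\langle u,Vu\rangle+2\operatorname{Re}\langle p,Vv\rangle-\langle v,Vv\rangle .$$

Lemma 2.1 and the inequality $\|u\|^2\ge\frac12\|p\|^2-\|v\|^2$ now give

$$E(e^k)-E(e^{k+1})\ge E(p)+\frac s2\|p\|^2+4\operatorname{Re}\langle p,VG^FWr\rangle-C_2\|r\|^2.\tag{2.8}$$

*Step 2: boundedness.* For $N\ge1$ let

$$P_N=\sum_{k<N}E(p^k),\qquad R_N=\sum_{k<N}\|r^k\|^2+\|p^0\|^2+\|p^N\|^2 .$$

Write $VG^FW=M'+iVG^FU$, where $M'=VG^FV$ is real and symmetric. The terms with $M'$ telescope, since

$$2\operatorname{Re}\langle p^k,M'r^k\rangle=\langle p^k,M'p^k\rangle-\langle p^{k+1},M'p^{k+1}\rangle+\langle r^k,M'r^k\rangle .$$

To the terms with $VG^FU$ we apply Lemmas 2.4 and 2.5. Together these give

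$$\Bigl|\sum_{k<N}4\operatorname{Re}\langle p^k,VG^FWr^k\rangle\Bigr|\le\tfrac12P_N+C_2R_N .$$

Summing (2.8), we obtain

$$E(e^N)+\tfrac12P_N+\frac s2\sum_{k<N}\|p^k\|^2\le E_0+C_2R_N.\tag{2.9}$$

Apply the first inequality of (2.7) to $r^k$ and the second to $p^k$. By (2.6),

$$R_N\le C_2E_0+C_2\Gamma^{-2}\Bigl(P_N+\max_{k\le N}E(e^k)\Bigr).$$

The constants here do not depend on Γ. We may therefore fix Γ as an absolute power of $K$, so large that the right side of (2.9) is at most

$$C_2E_0+\tfrac12P_N+\tfrac12\max_{k\le N}E(e^k).$$

Since this holds for every $N$,

$$\sup_kE(e^k)\le C_2E_0,\qquad\sum_{k\ge0}\|p^k\|^2\le C_2E_0/s.\tag{2.10}$$

*Step 3: decay.* We have $E(e^k)=\langle e^k,Wp^k\rangle$. Put $\Sigma_N=\sum_{k\le N}E(e^k)$ and apply Lemma 2.4 to $W$. By (2.10) and the inequality $\|e\|\le\|e\|_A/s$,

$$\Sigma_N\le C_3\Sigma_N^{1/2}(E_0/s)^{1/2}+C_3E_0/s .$$

Hence $\Sigma_N\le C_3E_0/s$. The first bound of (2.10), with $e^k$ as the initial error, gives $E(e^N)\le C_2E(e^k)$ for $k\le N$. Thus

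$$\|T_\Omega^N\|_A^2\le\frac{C_3}{s(N+1)} .$$

So some $N\le C_3/s$ has $\|T_\Omega^N\|_A\le\frac12$. Together with (2.10), this proves the theorem. ∎

REMARK. The construction needs only μ, solutions of systems with the matrix $A_F$, and a sign vector whose energy cannot be increased by one change of sign. The same Ω serves for $D_1AD_2$, where $D_1,D_2$ are any nonsingular complex diagonal matrices, in the norm $\|D_2\cdot\|_A$. In particular it serves for the diagonally similar matrices considered in [1].

## 3. CONVERGENCE OF THE GJ METHOD FOR DIFFERENCE SCHEMES

A network gives two kinds of matrices.

- The *Dirichlet matrix* is the principal submatrix of $\mathcal L$ on a finite set $X\subset\mathbb Z^d$.
- If the conductances have period $L\ge3$ in every direction, the *periodic matrix* is $A_L=\mathcal L+L^{-2}I$ on $(\mathbb Z/L\mathbb Z)^d$. It discretizes an operator $-\operatorname{div}(c\nabla u)+u$ on the unit torus with $h=1/L$, and has $\mu=L^{-2}$.

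In both cases $\kappa\asymp1/\mu$.

For an edge $xy$ and a box $Y\subset\mathbb Z^d$ containing it, let $v^Y=\mathcal L_Y^{-1}(\delta_y-\delta_x)$, extended by zero. The following lemma is proved in the Appendix.

LEMMA 3.1. *There is a unique $v$ on $\mathbb Z^d$ that satisfies $\mathcal Lv=\delta_y-\delta_x$ and vanishes at infinity. If $Y\supset B(x,r)$ and $r\ge2$, then $|v^Y-v|\le\epsilon(r)$ on $Y$. Here $\epsilon(r)$ depends only on $r,d,\Lambda$ and tends to zero as $r\to\infty$.*

DEFINITION 3.1. The *imbalance* of the edge $xy$ is $\Delta_{xy}=v_x+v_y$. The network is *balanced* if all imbalances vanish.

If $g_z$ is computed from $\mathcal L_Y$, then $v^Y_x+v^Y_y=g_y-g_x$. Hence

$$|g_y-g_x-\Delta_{xy}|\le2\epsilon(r)\qquad\text{when }Y\supset B(x,r).\tag{3.1}$$

Thus $\Delta_{xy}$ is the difference of two diagonal entries of the Green function. It makes sense even for $d=2$, where the entries themselves diverge. A constant network is balanced, by reflection symmetry.

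THEOREM 3.1. *Let $A$ be a Dirichlet or periodic matrix of a network, and let $\ell\ge1$ and $\Delta_0>0$. Suppose that every cube of side $\ell$ (contained in $X$, in the Dirichlet case) contains an edge with $|\Delta_{xy}|\ge\Delta_0$. Then there is a complex diagonal Ω with*

$$\|T_\Omega^k\|_A\le(2\ell)^C\exp\bigl(-k\sqrt\mu/(2\ell)^C\bigr)\qquad\forall k\ge0,$$

*where $C$ depends only on $d$, Λ and $\Delta_0$.*

*Proof.* All constants in this proof depend only on $d,\Lambda,\Delta_0$. Let $R=\max(4\ell,R_0)$, with $R_0$ a large integer. We may assume that $\mu\le R^{-C'}$ for a large constant $C'$, since otherwise $W=\|A\|I$ suffices. We show that $A$ is $R^C$-admissible and then apply Theorem 2.1.

*The decomposition.* Cut the lattice by coordinate hyperplanes whose successive distances lie in $[R,2R]$. On the torus, use an even number of them in the first direction. Match the resulting boxes in pairs with a common face. Call a box *kept* if both closed boxes of its pair lie in $X$.

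The cells are the interiors of the kept boxes. Let $S_0$ consist of the points of $X$ that lie in a closed box that is not kept. Put $S=S_0\cup\bigcup_Y\partial Y$ and $F=X\setminus S$. Then (ii) holds, and so does all of (i) except possibly (2.1).

*Condition (2.1).* First compute $g$ and $H$ from $\mathcal L_Y$. The central cube of side $\ell$ in $Y$ contains an edge $xy$, oriented so that $\Delta_{xy}\ge\Delta_0$, whose distance from $\partial Y$ exceeds $R/4$.

By (3.1), $g_y-g_x\ge\Delta_0/2$. Comparison with the constant network gives $g_x,g_y\le C\log R$. The function $z\mapsto H_z(b)$ is positive and $\mathcal L$-harmonic in $Y$, with boundary values $\delta_b$. By the Basic Lemma, $H_x(b)/H_y(b)\ge1-CR^{-\alpha}$.

At the neighbor of $b$ in $Y$, this function is at least $1/(2d\Lambda^2)$. That point is joined to $y$ by a Harnack chain of $O(\log R)$ cubes, so $H_y(b)\ge R^{-C}$. Therefore, for $R_0$ large,

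$$\gamma_b=\frac{H_y(b)}{g_y}\Bigl(\frac{H_x(b)}{H_y(b)}\frac{g_y}{g_x}-1\Bigr)\ge\frac{R^{-C}}{C\log R}\Bigl[(1-CR^{-\alpha})\Bigl(1+\frac{\Delta_0}{2C\log R}\Bigr)-1\Bigr]\ge R^{-C''}.$$

On the torus, adding $\mu I$ changes $\gamma_b$ by at most $R^C\mu$. This is at most $\frac12R^{-C''}$ if $C'$ is large.

*Condition (iii).* On cells it follows from $\|G^Y\|\le CR^2$. Every other point of $F$ lies on a face of codimension at least two of a kept box, and so is within $d$ steps of $S$. The walk with transition probabilities $c_{zz'}/a_{zz}$ therefore leaves this part of $F$ within $d$ steps with probability at least $1/C$. The Neumann series gives $\varphi\le C$ there.

*Condition (iv).* In the Dirichlet case extend $u$ by zero, so that $E(u)$ is a sum over all edges of $\mathbb Z^d$. Two points of $\partial Y$ are joined through $Y$ by a path of length at most $CR$. Each point of $S_0$ is within distance $CR$ of $\mathbb Z^d\setminus X$. Hence $Q(u)\le R^CE(u)$.

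Conversely, let $u$ be harmonic. Give each kept box the value of $u$ at a chosen point of its $\partial Y$, and give every other box the value zero. Let $\tilde u=u$ off $F$. For $z\in F$, let $\tilde u_z$ be the value of a closed box containing $z$.

The squared difference between the values of two boxes with a common face is bounded by a constant times the terms of $Q(u)$ belonging to those boxes. The same holds for the squared difference between any $\tilde u_z$ and the value of a suitable closed box containing $z$. Boxes containing adjacent points are linked through a bounded number of faces. It follows that $E(\tilde u)\le R^C(Q(u)+\mu\|u\|^2)$. A harmonic vector minimizes $E$ for its values on $S$, so $E(u)\le E(\tilde u)$. ∎

A network is *periodic* if it has some period $p_j$ in each direction $j$. For such a network, $L$ always denotes a common multiple of the $p_j$.

COROLLARY 3.1.1. *If a periodic network is not balanced, then (1.1) holds for all its Dirichlet and periodic matrices, with $C$ depending only on the network.*

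COROLLARY 3.1.2. *Let the conductances be independent, with a common law on $[\Lambda^{-1},\Lambda]$ that is not a point mass. There is $C$, depending only on $d$ and the law, such that almost surely, for all large $L$, the Dirichlet matrix on $\{1,\dots,L\}^d$ has a complex diagonal Ω with*

$$\|T_\Omega^k\|_A\le(\log L)^C\exp\Bigl(-\frac k{L(\log L)^C}\Bigr)\qquad\forall k\ge0 .$$

*Proof.* Choose $c_0<c_1$ in the support of the law. In the constant network $c_0$, raise one conductance to $c_1$. Let $v$ be the function of Lemma 3.1 for that edge in the constant network.

Apply the Sherman–Morrison formula in a box and pass to the limit. The new network has $\Delta_{xy}=\sigma(v_x^2-v_y^2)$ on every edge, for a constant $\sigma>0$. Since $v\ne0$ and $v$ vanishes at infinity, some edge has $\Delta_{xy}=:3\Delta_0>0$.

Take $r$ with $4\epsilon(r)\le\Delta_0$. By (3.1), every network that is close enough to this one on the edges meeting $B(x,r)$ has $\Delta_{xy}\ge\Delta_0$. This event has positive probability, and its translates on disjoint edge sets are independent. So a cube of large side $\ell$ violates the hypothesis of Theorem 3.1 with probability at most $\exp(-\ell^d/C)$.

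Take $\ell=\lceil\log L\rceil$. Since $d\ge2$, the numbers $L^d\exp(-\ell^d/C)$ are summable in $L$. The Borel–Cantelli lemma and Theorem 3.1 complete the proof. ∎

To compute imbalances in a periodic network, let $\mathcal L(\theta)$, $\theta\in[-\pi,\pi]^d$, be its Bloch matrix. This is the action of $\mathcal L$, on one period cell, on the functions that are multiplied by $e^{i\theta_j}$ under translation by $p_j$ in direction $j$. For an edge $xy$, with indices reduced to the period cell, put

$$\Psi(\theta,\mu)=\bigl[(\mathcal L(\theta)+\mu I)^{-1}\bigr]_{yy}-\bigl[(\mathcal L(\theta)+\mu I)^{-1}\bigr]_{xx}.$$

The next lemma is also proved in the Appendix.

LEMMA 3.2. *For a periodic network, $\Psi(\cdot,0)$ is bounded and its mean over θ is $\Delta_{xy}$. Moreover,*

$$(A_L^{-1})_{yy}-(A_L^{-1})_{xx}=\Delta_{xy}+O(1/L),$$

*and $(A_L^{-1})_{xx}$ is $O(1)$ for $d\ge3$ and $O(\log L)$ for $d=2$.*

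EXAMPLE 3.1. Consider the standard symmetric $(2d+1)$-point scheme for the Poisson equation. Let the mesh widths be $h,h,\eta h,h,h,\eta h,\dots$ in the first direction, and $h$ in the others. After scaling, an edge of length $lh$ in the first direction has conductance $1/l$. A transverse edge between the widths $lh$ and $l'h$ has conductance $(l+l')/2$. *For every $\eta>0$ with $\eta\ne1$, this network is not balanced.*

Indeed, fix $(\theta_2,\dots,\theta_d)\ne0$ and let $\lambda=\sum_{j\ge2}(2-2\cos\theta_j)>0$. The mean of $\Psi(\theta,0)$ over $\theta_1$ is $G_{yy}-G_{xx}$, where $G$ is the Green function of an infinite ladder. A section of length $l$ of this ladder has series conductance $1/l$, and conductance $\lambda l/2$ to ground at each end. Placing such a section before a half-ladder of input conductance ν changes that conductance to

$$f_l(\nu)=\frac{\lambda l}2+\Bigl(l+\frac1{\nu+\lambda l/2}\Bigr)^{-1}.$$

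The map $f_l$ is an increasing strict contraction of $[0,\infty)$. Its fixed point is $\nu_l^*=(\lambda+\lambda^2l^2/4)^{1/2}$.

Let $\nu_0$ be the fixed point of $f_\eta\circ f_1\circ f_1$, and put $\nu_1=f_1(\nu_0)$ and $\nu_2=f_1(\nu_1)$. Let $x$ lie between two unit sections, and let $y$ be its neighbor. Then

$$1/G_{xx}=2\nu_1,\qquad 1/G_{yy}=\nu_0+\nu_2 .$$

By the contraction property, the following numbers all have the same sign:

$$\eta-1,\qquad f_\eta(\nu_1^*)-\nu_1^*,\qquad\nu_0-\nu_1^*,\qquad\nu_0-\nu_1,\qquad(\nu_0-\nu_1)-(\nu_1-\nu_2).$$

Thus $G_{yy}-G_{xx}$ has the sign of $1-\eta$ for every $\lambda>0$, and $\Delta_{xy}\ne0$ by Lemma 3.2.

By Corollary 3.1.1, for fixed $\eta\ne1$ and a fixed bounded domain with Dirichlet conditions, a stationary GJ method reduces the energy norm of the error by a factor $\varepsilon\le\frac12$ in $O(h^{-1}\log(1/\varepsilon))$ iterations.

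## 4. NECESSARY AND SUFFICIENT CONDITIONS

We measure the cost of an iteration by

$$\tau(A,\Omega)=\sum_{k\ge0}\|T_\Omega^k\|_A .$$

This accounts both for the rate of decay and for transient growth. It is at least $1/(1-\rho(T_\Omega))$ when $\rho(T_\Omega)<1$, and (1.1) makes it $O(\sqrt\kappa)$. If τ is finite, then Ω is nonsingular and

$$\tau\ge\|(I-T_\Omega)^{-1}\|_A=\|A^{-1}W\|_A.\tag{4.1}$$

The first result is elementary and essentially known (cf. [6–8]). It shows that complex parameters are indispensable in Sections 2 and 3.

THEOREM 4.1. *If Ω is real, then $\rho(T_\Omega)\ge1-2\mu/\min_xa_{xx}$.*

*Proof.* Assume that $\rho=\rho(T_\Omega)<1$. The symmetric matrix $A^{1/2}W^{-1}A^{1/2}$ has its spectrum in $[1-\rho,2]$, so $(1-\rho)W\preceq A\preceq2W$. The second inequality gives $w_x\ge a_{xx}/2$. The first then gives $\mu\ge(1-\rho)\min_xa_{xx}/2$. ∎

THEOREM 4.2. *Let $f_x=\sqrt{(A^{-1})_{xx}}$. Then every complex diagonal Ω satisfies*

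$$\tau(A,\Omega)\ge\frac n{2E(f)} .$$

*Proof.* Assume that τ is finite. The eigenvalues of $A^{-1}W$ have the form $1/(1-\lambda)$ with $|\lambda|<1$, so their real parts exceed $\frac12$. Since $W$ is diagonal,

$$\frac n2<\operatorname{Re}\operatorname{tr}(A^{-1}W)=\operatorname{Re}\langle f,Wf\rangle\le\|A^{-1}W\|_A\,E(f).$$

Now use (4.1). ∎

THEOREM 4.3. *Consider a periodic network in dimension $d\ge2$. Let $\tau_L$ be the infimum of $\tau(A_L,\Omega)$ over all complex diagonal Ω, periodic or not. The following conditions are equivalent:*

(i) *the network is not balanced;*

(ii) *there is $C$ such that each $A_L$ has a complex diagonal Ω with $\|T_\Omega^k\|_{A_L}\le Ce^{-k/(CL)}$ for all $k\ge0$;*

(iii) *$\tau_L$ lies between two positive multiples of $L$;*

(iv) $\liminf_{L\to\infty}\tau_LL^{-2}\log L=0$.

*If they fail, then for some $c>0$ we have $\tau_L\ge cL^2$ when $d\ge3$, and $\tau_L\ge cL^2/\log L$ when $d=2$.*

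*Proof.* Corollary 3.1.1 shows that (i) implies (ii), and (ii) gives the upper bound in (iii).

For the lower bound, write $A=A_L$ and let τ be finite. Applying (4.1) to the vector $\mathbf 1$ gives

$$\tau\ge\frac{\|w\|}{(\|A\|\mu n)^{1/2}} .$$

The eigenvalues of $W^{-1}A$ have modulus less than 2, so $\prod_x|w_x|\ge2^{-n}\det A$. By the matrix-tree theorem, $\det A\ge\mu\Lambda^{1-n}$. The number $\mu^{1/n}$ is bounded below. The inequality of the arithmetic and geometric means therefore gives $\|w\|^2\ge cn$, and hence $\tau\ge c'L$. So (ii) implies (iii). Clearly (iii) implies (iv).

Finally, let the network be balanced, and let $f$ be as in Theorem 4.2. Since $f_x^2\ge1/a_{xx}$, Lemma 3.2 gives $|f_x-f_y|=O(1/L)$ on every edge. Therefore

$$E(f)\le CnL^{-2}\Bigl(1+\max_x(A_L^{-1})_{xx}\Bigr).$$

Theorem 4.2 and Lemma 3.2 give the stated lower bounds. In particular (iv) fails, so (iv) implies (i). ∎

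REMARK. The choice $W=\|A_L\|I$ gives $\tau=O(L^2)$. Thus on the uniform periodic grid with $d\ge3$, even $n$ complex parameters do not improve the order of τ. In Example 3.1 on the torus, the optimal order is then $h^{-2}$ for $\eta=1$ and $h^{-1}$ for each fixed $\eta\ne1$.

## APPENDIX

*Proof of Lemma 3.1.* Write $u=v^Y$, where $Y\supset B(x,r)$. We have $c_{xy}(u_y-u_x)^2\le E(u)=u_y-u_x$, so $E(u)\le\Lambda$. We claim that

$$|u_z|\le\epsilon(r)\qquad\text{when }|z-x|_\infty\ge r,\tag{A.1}$$

with $\epsilon(r)\to0$ uniformly in $Y$ and in the network.

Let $d\ge3$, and suppose that $u_z>0$. By the maximum principle, the component of $\{u\ge u_z\}$ containing $z$ also contains $y$, so it has at least $r$ points. The Sobolev inequality on $\mathbb Z^d$ bounds the $\ell^{2d/(d-2)}$ norm of $u$ by $CE(u)^{1/2}$. Hence $r\,u_z^{2d/(d-2)}\le C$. Negative values are treated in the same way, with $x$ in place of $y$.

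Let $d=2$. The sets $\{z:|z-x|_\infty=j\}$, $2\le j\le r$, are disjoint cycles of length $8j$. By the Cauchy–Schwarz inequality, on one of them the squared oscillation of $u$ is at most $8\Lambda^2/\sum_{j=2}^rj^{-1}$.

The function $u$ cannot be positive on the whole of this cycle. Otherwise the maximum principle would make it positive at all points of $Y$ on or outside the cycle, contradicting

$$\sum_{z\in Y,\ b\notin Y}c_{zb}u_z=\sum_{z\in Y}(\mathcal Lu)_z=0 .$$

Likewise it cannot be negative on the whole cycle. So on the cycle $|u|$ is at most the oscillation, and the maximum principle extends this bound outside it. This proves (A.1).

If $B(x,r)\subset Y\subset Y'$, then $v^{Y'}-v^Y$ is $\mathcal L$-harmonic in $Y$. By (A.1) its modulus is at most $\epsilon(r)$ on $\partial Y$, and hence in $Y$. Thus $v^Y$ converges as $Y$ increases, with the stated error. The limit vanishes at infinity by (A.1), and it is unique by the maximum principle. ∎

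*Proof of Lemma 3.2.* Constants here depend on the network, and $0\le\mu\le1$.

Joining each point to its translates by paths shows that the least eigenvalue of $\mathcal L(\theta)$ is at least $c|\theta|^2$. The other eigenvalues are at least $c$, by the Poincaré inequality in the period cell. Thus

$$D(\theta,\mu):=\det(\mathcal L(\theta)+\mu I)\ge c(|\theta|^2+\mu).$$

Write $\Psi=N/D$, where $N$ is a difference of two principal cofactors. Both $N$ and $D$ are smooth. They are even in θ, because $\mathcal L(-\theta)=\mathcal L(\theta)^T$. The adjugate of $\mathcal L(0)$ is a multiple of $\mathbf 1\mathbf 1^T$, so $N(0,0)=0$. It follows that

$$|\Psi|\le C,\qquad|\nabla_\theta\Psi|\le\frac C{|\theta|+\sqrt\mu},\qquad|\partial_\mu\Psi|\le\frac C{|\theta|^2+\mu}.\tag{A.2}$$

For $\mu>0$ let $v^\mu=(\mathcal L+\mu I)^{-1}(\delta_y-\delta_x)$ on $\mathbb Z^d$. Then $v^\mu_x+v^\mu_y$ is the mean of $\Psi(\cdot,\mu)$.

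At $\theta=0$, the Bloch transform of $\delta_y-\delta_x$ is orthogonal to $\mathbf 1$. By Cramer's rule, the transform of $v^\mu$ is therefore bounded by

$$C\,\frac{|\theta|+\mu}{|\theta|^2+\mu}\le\frac {C'}{|\theta|},$$

which is integrable for $d\ge2$. By dominated convergence and the Riemann–Lebesgue lemma, $v^\mu$ tends, as $\mu\to0$, to a solution of $\mathcal Lv=\delta_y-\delta_x$ that vanishes at infinity. Hence the mean of $\Psi(\cdot,0)$ is $\Delta_{xy}$.

Now let $\mu=L^{-2}$. The difference $(A_L^{-1})_{yy}-(A_L^{-1})_{xx}$ is the average of $\Psi(\theta,\mu)$ over a uniform grid of mesh $O(1/L)$. By (A.2), replacing this average by the integral mean costs $O\bigl(L^{-1}\int|\theta|^{-1}d\theta\bigr)=O(1/L)$. Replacing μ by zero also costs $O(1/L)$, because

$$|\Psi(\theta,\mu)-\Psi(\theta,0)|\le C\log\bigl(1+\mu/|\theta|^2\bigr)\le2C\sqrt\mu/|\theta| .$$

Finally, $(A_L^{-1})_{xx}$ is at most the grid average of $C/(|\theta|^2+L^{-2})$. This is $O(1)$ for $d\ge3$ and $O(\log L)$ for $d=2$. ∎
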